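# Smoothing of C-stationary points without MPCC-LICQ: stability and stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing $r_ms_m=t$ of a mathematical program with complementarity constraints (MPCC) near a C-stationary point at which MPCC-LICQ fails. The point is called stable under smoothing if, for small $t>0$ and all $C^2$-small perturbations of the data, the smoothed program has exactly one stationary point nearby. We characterize this property by first and second derivatives, with no further assumption. It implies strong stability in Kojima's sense, but it depends on the scaling of the constraints. Suppose that the two multipliers of a biactive pair never vanish together. Then the property holds for every scaling if and only if C-MFCQ holds, the point is strongly stable, and its biactive multipliers are, up to signs and scale factors, the occupation measures of a turn-based discounted stochastic game. This game determines the critical value to first order. Under the same hypothesis and C-MFCQ, every strongly stable local minimizer is stable under smoothing for some scaling. An example shows that this fails for general strongly stable points.

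**Keywords** MPCC · Strong stability · C-stationary point · Smoothing · Lagrange vector · Stochastic game

**Mathematics Subject Classification** 90C33 · 90C31 · 91A15 · 65K05

## 1 Introduction

Let $L=\{1,\dots,l\}$ and $f,r_m,s_m\in C^2(\mathbb R^n,\mathbb R)$, $m\in L$. With the data $P=(f,r,s)$ and a number $t\ge0$ we associate the program

$$P_t:\quad \min f(x)\quad\text{s.t.}\quad r_m(x)\ge0,\ \ s_m(x)\ge0,\ \ r_m(x)s_m(x)=t,\quad m\in L. \tag{1.1}$$

For $t=0$ this is a mathematical program with complementarity constraints (MPCC). For $t>0$ it is the equality constrained program solved by the smoothing methods of [1,3,4].

Kojima [11] called a stationary point strongly stable if it persists, and remains locally unique, under all $C^2$-small perturbations. For C-stationary points this property was characterized under MPCC-LICQ in [8]. Hernández Escobar and Rückmann [6] treated the case where MPCC-LICQ fails, under two assumptions A1 and A2 which are recalled in Sect. 3. They found that strong stability forces the set of Lagrange vectors, a union of polytopes, to be convex. One of their motives is the design of solution methods. A smoothing method, however, solves $P_t$ with $t>0$, and it is there that a unique path of stationary points is needed.

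Our goal is to decide when such a path exists and survives perturbations. The uniqueness results known to us require MPCC-LICQ. Bouza and Still [1] treat minimizers under generic assumptions, and Lämmel and Shikhman [12] treat nondegenerate C-stationary points. For the relaxation $r_ms_m\le t$ see [12,15,17]. As in [6], we assume throughout that **MPCC-LICQ fails** at the point under consideration. We prove the following.

- Stability under smoothing is equivalent to C-MFCQ, connectedness of the set of Lagrange vectors, and an algebraic condition on each multiplier. It implies strong stability (Theorem 6.1). Neither A1 nor A2 is assumed.
- Under A2, it holds for *every* scaling of the constraints exactly when C-MFCQ and strong stability hold and the set of Lagrange vectors is the occupation polytope of a turn-based stochastic game (Theorem 6.2). The two players own the positive and the negative multipliers. The game yields a max-min formula for the perturbed critical value (Theorem 6.3).
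- Under A1 and A2, a local minimizer is strongly stable exactly when it is stable under smoothing for *some* scaling (Theorem 6.4). For other strongly stable points every scaling may fail (Example 6.3).

It is known that turn-based versions of Shapley's games [18] can be written as complementarity problems and solved along a central path [5,9]. Theorem 6.2 goes in the opposite direction: it derives states, transition probabilities and a discount factor from a stability property of a nonlinear MPCC. The closest results of this kind concern square linear complementarity problems and hidden Minkowski matrices [10,14]. Games with polytopes of actions are studied in [2].

Sections 2 and 3 collect auxiliary results. Section 4 identifies the sets of Lagrange vectors which come from games. Section 5 derives a necessary condition for stability under smoothing. The main results and three examples are in Sect. 6, and Sect. 7 discusses their limits.

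## 2 Preliminary notations and results

Gradients are row vectors, and $B(x,\delta)$ is a closed ball. By $\|\cdot\|^V$ we denote the supremum over $V$ of the absolute values of all derivatives of order at most two. We identify symmetric matrices with quadratic forms, and write $u^2$ for the square of a linear form $u$. The index $\operatorname{ind}$ is the number of negative eigenvalues. A form on $\{0\}$ counts as nonsingular and as definite of either sign.

Let $u_1,\dots,u_p$ be independent linear forms, and let the quadratic form $G$ be nonsingular on their common kernel $E_0$. Taking a Schur complement shows that, if all $|\theta_i|$ are large, then $G+\sum\theta_iu_i^2$ is nonsingular and

$$\operatorname{ind}\Big(G+\sum\theta_iu_i^2\Big)=\operatorname{ind}G|_{E_0}+|\{i:\theta_i<0\}|. \tag{2.1}$$

The first lemma isolates the mechanism behind [11, Theorem 7.2].

**Lemma 2.1** *Let $u_1,\dots,u_p$ be linearly dependent linear forms on a space $E\ne\{0\}$. Let $H$ be a quadratic form and $\chi_1,\dots,\chi_p\in\{\pm1\}$. Assume that all nonsingular forms $H'+\sum\theta_i(u_i')^2$ with $(H',u')$ near $(H,u)$ and $\chi_i\theta_i>0$ have the same index. Then $\chi_1=\dots=\chi_p$ and $\chi_1H\succ0$.*

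*Proof* Put $\varrho=\min\{\dim E,p-1\}$. Choose $u'$ near $u$, of rank $\varrho$, such that any $\varrho$ of its members are independent. For $p>\dim E$ a generic choice does this. Otherwise, perturb a relation among the $u_i$ so that no coefficient vanishes, make $p-1$ of the forms independent, and solve the relation for the remaining one.

Let $E_0$ be the common kernel of the $u_i'$, and take $H'$ nonsingular on $E_0$. Let $|\theta_i|\to\infty$ for $\varrho$ of the indices, keeping the others fixed. By (2.1), all sets of $\varrho$ indices contain equally many negative signs. Either $p=1$ or $1\le\varrho<p$, so all signs agree. By symmetry, let them be positive. The common index is then $\operatorname{ind}H'|_{E_0}$.

Suppose that $v^TH'v<0$ for some $v\in E_0$. Then $\varrho=p-1$. Adding a small nonzero multiple of $v^TH'$ to $u'_p$ makes all $p$ forms independent. Their common kernel is the $H'$-orthogonal complement of $v$ in $E_0$. Now (2.1) gives a smaller index, a contradiction.

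Hence the common index is zero. Letting $\theta\to0$ shows that every nonsingular form near $H$ is positive definite, so $H\succ0$. □

Next, let $u_m$, $m\in F$, be linear forms on $E$ with common kernel $K$, and let $\vartheta_m\neq0$. Put

$$\Omega=\Big\{\omega\in\mathbb R^F:\sum\omega_mu_m=0\Big\},\qquad S=\sum\vartheta_mu_m^2,\qquad q(\omega)=\sum\frac{\omega_m^2}{\vartheta_m}.$$

Let $\Omega^\pm$ be the projection of $\Omega$ onto the coordinates with $\pm\vartheta_m>0$. We say that $\Omega$ *splits* if $\Omega=\Omega^+\oplus\Omega^-$.

**Lemma 2.2**

(a) *The form $q$ is nonsingular on $\Omega$ if and only if $\ker S=K$.*

(b) *The forms $q^\kappa(\omega)=\sum\kappa_m\omega_m^2/\vartheta_m$ are nonsingular on $\Omega$ for all $\kappa>0$ if and only if $\Omega$ splits.*

*Proof* (a) We have $v\in\ker S$ if and only if $(\vartheta_mu_mv)_m\in\Omega$. A vector $\omega\in\Omega$ is in the kernel of $q|_\Omega$ if and only if $(\omega_m/\vartheta_m)_m$ belongs to $\Omega^\perp=\{(u_mv)_m:v\in E\}$. So $v\mapsto(\vartheta_mu_mv)_m$ maps $\ker S$ onto $\ker q|_\Omega$, and its kernel is $K$.

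(b) If $\Omega$ splits, then $q^\kappa|_\Omega$ is the orthogonal sum of a positive and a negative definite form. Conversely, nonsingularity makes the inertia $(n_+,n_-)$ independent of $\kappa$. Letting the weights of one sign tend to zero gives $n_\pm\ge\dim\Omega^\pm$. Hence the inclusion $\Omega\subset\Omega^+\oplus\Omega^-$ is an equality. □

## 3 Auxiliary results for standard nonlinear programs and for MPCC

Consider the program $\min f(x)$ s.t. $g(x)=0$, where $g\in C^2(\mathbb R^n,\mathbb R^l)$. Its stationary points are its Karush–Kuhn–Tucker points. The *reduced Hessian* is the Hessian of the Lagrange function restricted to $\ker Dg$. A stationary point is *nondegenerate* if $Dg$ has rank $l$ and the reduced Hessian is nonsingular. The next lemma is classical. Its part (b) uses the Type 4 singularity of [7].

**Lemma 3.1** *Let $x^0$ be feasible, and assume one of the following:*

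(a) *$Dg(x^0)$ has rank $l$, and $x^0$ is stationary with a singular reduced Hessian.*

(b) *$\operatorname{rank}Dg(x^0)<l\le n$.*

*Then there are arbitrarily $C^2$-small perturbations with two stationary points arbitrarily near $x^0$.*

*Proof* (a) In a chart of the feasible manifold, use a cut-off function to replace $f$ near $x^0$ by its quadratic Taylor polynomial. The change tends to zero in $C^2$ with the radius of the cut-off, and it creates a segment of stationary points.

(b) After a linear perturbation and renumbering, $Dg(x^0)$ has rank $l-1$ and its last $l-1$ rows are independent. Work in a chart of the manifold $g_2=\dots=g_l=0$, on which $g_1$ has a critical point at $x^0$. After further small perturbations, the Hessian $\Phi$ of $g_1$ is nonsingular and $c=Df\,\Phi^{-1}Df^T\ne0$ at $x^0$.

The equation $Dg_1=\mu Df$ defines a regular curve $x(\mu)$ with $g_1(x(\mu))=\frac12c\mu^2+o(\mu^2)$. Thus $g_1$ takes the same small value $e$ at some $\mu_-<0<\mu_+$. Both points are stationary once $g_1$ is replaced by $g_1-e$. □

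Let $\Sigma(P,t)$ be the set of feasible points $x$ of $P_t$ for which there is a *multiplier* $(\lambda,\tau)\in[0,1]^l\times\mathbb R^l$ with

$$\lambda_mr_m(x)=(1-\lambda_m)s_m(x),\ m\in L,\qquad Df(x)=\sum_{m\in L}\tau_m\big[\lambda_mDr_m(x)+(1-\lambda_m)Ds_m(x)\big]. \tag{3.1}$$

For $t>0$ these are the stationary points of $P_t$, and for $t=0$ they are the C-stationary points. The corresponding *Lagrange vector* is $y=(\rho,\sigma)$, where $\rho_m=\lambda_m\tau_m$ and $\sigma_m=(1-\lambda_m)\tau_m$. We write $\mathbf L_P(x,y)=f(x)-\sum[\rho_mr_m(x)+\sigma_ms_m(x)]$.

Fix $\bar P=(\bar f,\bar r,\bar s)$ and a point $\bar x\in\Sigma(\bar P,0)$ at which MPCC-LICQ fails, that is, at which the gradients of the active constraints are dependent.

**Definition 3.1** The point $\bar x$ is *stable under smoothing* if there is a ball $V=B(\bar x,\bar\delta)$ with the following property. For each $\delta\in(0,\bar\delta]$ there is $\varepsilon>0$ such that

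$$|\Sigma(P,t)\cap V|=|\Sigma(P,t)\cap B(\bar x,\delta)|=1$$

whenever $\|P-\bar P\|^V\le\varepsilon$ and $0<t\le\varepsilon$. The same requirement with $t=0$ defines *strong stability*.

The radius $\bar\delta$ can always be decreased, since $C^2$ functions on a ball have extensions of comparable norm.

A *scaling* $\kappa\in(0,\infty)^l$ replaces $(r_m,s_m)$ by $(r_m,s_m)/\kappa_m$, so that the smoothed equations become $r_ms_m=\kappa_m^2t$. Multiplying $r_m$ and $s_m$ by different positive constants yields equations of the same form. Scalings do not affect strong stability.

Let $I=\{m:\bar r_m(\bar x)=\bar s_m(\bar x)=0\}$ be the set of biactive pairs. For $m\notin I$ we may assume $\bar r_m(\bar x)=0<\bar s_m(\bar x)$. Near $\bar x$ the constraint then reads $r_m-t/s_m=0$, and $t/s_m$ is of order $t$ in $C^2$. We absorb this term into the perturbation. *From now on, the constraint with index $m\notin I$ is the equation $r_m=0$, and $\lambda_m=1$.*

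Let $\Lambda$ and $\mathcal L$ be the sets of multipliers and of Lagrange vectors of $\bar P_0$ at $\bar x$. Put

$$a_m=\lambda_mD\bar r_m(\bar x)+(1-\lambda_m)D\bar s_m(\bar x),\qquad w_m=D\bar r_m(\bar x)-D\bar s_m(\bar x),$$

so that

$$D\bar r_m(\bar x)=a_m+(1-\lambda_m)w_m,\qquad D\bar s_m(\bar x)=a_m-\lambda_mw_m. \tag{3.2}$$

To $(\lambda,\tau)\in\Lambda$, with Lagrange vector $y$, we attach

$$\begin{aligned}
&H=D_x^2\mathbf L_{\bar P}(\bar x,y), &&\vartheta_m=2\tau_m[\lambda_m(1-\lambda_m)]^{3/2},\\
&T=\{v:a_mv=0,\ m\in L\}, &&F=\{m\in I:\vartheta_m\ne0\}.
\end{aligned}$$

Thus $F$ consists of the pairs with $\rho_m\sigma_m\neq0$. We define $K,\Omega,S,q$ as in Sect. 2, using the forms $w_m|_T$, $m\in F$. A scaling preserves $H$, $T$, $F$, $K$ and the signs of $\tau$. After identifying the spaces $\Omega$ diagonally, it turns $q$ into $q^\kappa$ and $S$ into $\sum\vartheta_mw_m^2/\kappa_m$.

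Primes will mark the analogous quantities at a point $x\in\Sigma(P,t)$. For $t>0$ and $m\in I$, (3.1) gives

$$r_m(x)=(1-\lambda'_m)R_m,\qquad s_m(x)=\lambda'_mR_m,\qquad R_m=\sqrt{t/[\lambda'_m(1-\lambda'_m)]}. \tag{3.3}$$

The multiplier of $r_ms_m-t$ is $\tau'_m/R_m$. By the analogue of (3.2), the reduced Hessian of $P_t$ is therefore the restriction to $T'$ of

$$H'+t^{-1/2}\sum_{m\in I}\vartheta'_m(w'_m)^2. \tag{3.4}$$

Conversely, let $P$, $x$, $t>0$ and $(\lambda',\tau')$ be given, with $0<\lambda'_m<1$ for $m\in I$. Add constants to the constraints to obtain (3.3) and $r_m(x)=0$ for $m\notin I$. Add to $f$ an affine function vanishing at $x$ to obtain (3.1). We denote the resulting data by $\Pi(P,x,\lambda',\tau',t)$. The map $\Pi$ is continuous, and it returns $P$ if $x$ is already stationary with this multiplier.

The following two conditions are assumed only where stated.

**A1** (C-MFCQ) The vectors $a_m$, $m\in L$, are independent for all $\lambda_m\in[0,1]$, $m\in I$.

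**A2** $\tau_m\neq0$ for all $m\in I$ and all $(\lambda,\tau)\in\Lambda$.

Condition A1 says that no nontrivial relation $\sum[\alpha_mD\bar r_m(\bar x)+\beta_mD\bar s_m(\bar x)]=0$ among the active gradients has all $\alpha_m\beta_m\ge0$. Under A1, the failure of MPCC-LICQ means that the forms $w_m|_T$, $m\in I$, are dependent.

**Lemma 3.2** *Assume A1. Then $\Lambda$ is compact, and it is connected if and only if $\mathcal L$ is. Suppose that $x\in\Sigma(P,t)$, where $x\to\bar x$, $t\to0$, and $P-\bar P$ tends to zero at $x$ together with its first derivatives. Then the vectors $a'_m$ are eventually independent, and the distance of the multipliers from $\Lambda$ tends to zero.*

*Proof* The independence in A1 is uniform in $\lambda$, so it persists and bounds $\tau'$. The system (3.1) passes to limits. Finally, the map $\Lambda\to\mathcal L$ is a continuous surjection of compact sets whose fibres are cubes. □

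Under A1, the set $\mathcal L$ is the union of the polytopes obtained by prescribing a weak sign for each biactive pair. Their vertices are the *basic Lagrange vectors*. They are the Lagrange vectors for which the $D\bar r_m(\bar x)$, $m\notin I$, together with the biactive gradients having nonzero multipliers, are independent [6, Sect. 4]. In particular, under A1 it suffices to require A2 at basic vectors, as is done in [6].

Under A1 and A2 these polytopes are disjoint. Then $\mathcal L$ is connected if and only if it is a single one of them. We use the following results of [6, Theorems 5.1 and 6.3, Corollary 6.3].

**Theorem 3.1** [6] *Assume A1 and A2.*

(a) *If $\bar x$ is strongly stable, then $\mathcal L$ is convex and every basic Lagrange vector fulfills Condition $C^*$, that is, $\tau_mH|_K\succ0$ for all $m\in I\setminus F$.*

(b) *Let $\mathcal L$ be convex, with $K=\{0\}$ at all basic vectors. For two distinct basic vectors, let $Z^1,Z^2$ be their sets of vanishing biactive multipliers. Assume that there is always a relation among the active gradients whose coefficients are positive on $Z^1\setminus Z^2$, zero on $Z^1\cap Z^2$ and negative on $Z^2\setminus Z^1$. Then $\bar x$ is strongly stable.*

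## 4 Game polytopes

We call the $2|I|$ biactive constraints *actions*, and write $y_i$ for the multiplier of action $i$. A *game* consists of the following data.

- A partition of $I$ into *states* $I_1,\dots,I_k$. State $j$ has an owner $\chi_j\in\{\pm1\}$, and $A_j$ is the set of actions of its pairs.
- For each state, a nonempty polytope $\Delta_j$ of admissible mixed actions. It consists of the probability vectors in a subspace $U_j\subset\mathbb R^{A_j}$.
- For each action $i$, a probability vector $(p_{i1},\dots,p_{ik})$ of transitions.
- A discount factor $\gamma\in(0,1)$ and a positive initial distribution $\pi\in\mathbb R^k$.

The *occupation measures* of the game are the vectors $\nu\ge0$ with

$$\nu|_{A_j}\in U_j,\qquad\sum_{i\in A_j}\nu_i=\pi_j+\gamma\sum_i\nu_ip_{ij},\qquad j=1,\dots,k. \tag{4.1}$$

They correspond bijectively to the strategies $\eta\in\prod\Delta_j$ through $\nu|_{A_j}=\xi_j\eta_j$. Here $\xi_j=\xi_j(\eta)>0$ is the expected discounted number of visits to state $j$.

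**Definition 4.1** The set $\mathcal L$ is a *game polytope* if there are a game and constants $c_i>0$ such that the restrictions of the vectors $y\in\mathcal L$ to the actions are exactly the vectors

$$y_i=\chi_jc_i\nu_i,\qquad i\in A_j,\quad j=1,\dots,k,$$

where $\nu$ is an occupation measure.

A game polytope is convex. In the rest of this section we assume that A1 and A2 hold and that $\mathcal L$ is convex. Then every biactive pair has a constant sign on $\mathcal L$, and a Lagrange vector is determined by its restriction to the actions.

For $y\in\mathcal L$, let $D(y)$ be the space of all $h=(\alpha,\beta)$ such that $y\pm\varepsilon h\in\mathcal L$ for small $\varepsilon$. It consists of those relations among the active gradients which vanish at the actions with $y_i=0$. Define the skew-symmetric bilinear forms

$$\varphi_m(y,h)=\sigma_m\alpha_m-\rho_m\beta_m,\qquad m\in I.$$

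By (3.2), pair $m$ contributes $(\alpha_m+\beta_m)a_m+\tau_m^{-1}\varphi_m(y,h)w_m$ to the relation $h$. Therefore

$$\Omega=\big\{(\varphi_m(y,h)/\tau_m)_{m\in F}:h\in D(y)\big\},\qquad q^\kappa=\sum_{m\in F}\kappa_m\operatorname{sgn}\tau_m\,\frac{\varphi_m(y,h)^2}{2(\rho_m\sigma_m)^{3/2}}, \tag{4.2}$$

while $\varphi_m(y,h)=0$ for $m\in I\setminus F$. Thus $q$ is $-2$ times the Hessian of $\sum_{m\in I}\operatorname{sgn}\tau_m\sqrt{\rho_m\sigma_m}$ along the smallest face of $\mathcal L$ containing $y$.

**Lemma 4.1** *Let $\mathcal L$ be a game polytope and $y\in\mathcal L$. Then $\Omega$ splits, and its elements are supported in the states with $\dim\Delta_j\ge1$. If $y$ is a vertex, each of these states contains a pair outside $F$.*

*Proof* Let $\nu$ correspond to $y$. Fix $j$, and let $z\in U_j$ be supported in the support of $\nu$. The identity minus $\gamma$ times a stochastic matrix is invertible. Hence there are numbers $\zeta_1,\dots,\zeta_k$ such that

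$$z+\sum_{j'}\zeta_{j'}\,\nu|_{A_{j'}}$$

solves the homogeneous version of (4.1). This vector defines some $h_z\in D(y)$.

If $z$ corresponds to the restriction of $h\in D(y)$ to $A_j$, then $\varphi_m(y,h_z)$ equals $\varphi_m(y,h)$ for $m\in I_j$ and vanishes otherwise. So $\Omega$ is the direct sum of its projections onto the states, and it splits. If $\Delta_j$ is a point, then $h$ and $y$ are proportional on $A_j$, so that projection is zero.

Finally, let $\dim\Delta_j\ge1$ and $I_j\subset F$. Any $z\in U_j$ not proportional to $\nu|_{A_j}$ gives $h_z\neq0$. Thus $y$ is not a vertex. □

Put $Y=\operatorname{span}\mathcal L$. We call a relative interior point $y$ of $\mathcal L$ *generic* if every subfamily of the forms $\varphi_m(y,\cdot)|_Y$ has the largest rank that it attains for $y\in Y$. Generic points are dense in $\mathcal L$.

**Theorem 4.1** *Assume A1, A2 and that $\mathcal L$ is convex. The following are equivalent:*

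(i) *$\mathcal L$ is a game polytope.*

(ii) *$\Omega$ splits at every $y\in\mathcal L$.*

(iii) *$\Omega$ splits at some generic $y\in\mathcal L$.*

*Proof* By Lemma 4.1 it remains to prove (iii) ⇒ (i). The rank computation in Step 1 is an instance of Lovász's description of the Dilworth truncation [13], and we prove it directly. Step 3 extends the relation between combinatorial cubes and hidden Minkowski matrices in [14].

Fix $y$ as in (iii) and put $D=D(y)$. By A1 and A2 we have $D\bar f(\bar x)\neq0$, so $Y=\mathbb Ry\oplus D$.

*Step 1: the states.* Consider the matroid of the forms $\varphi_m(y,\cdot)|_Y$, $m\in I$. By (4.2), their space of relations is the orthogonal complement of a diagonally scaled copy of $\Omega$ in $\mathbb R^I$. It therefore splits according to the signs of the pairs. Consequently, all pairs in a circuit have the same sign. Let $I_1,\dots,I_k$ be the connected components of the matroid, and let $\chi_j$ be their signs.

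We claim that, for $h\in Y$,

$$\varphi_m(y,h)=0\ \text{ for all } m\in I_j\quad\Longleftrightarrow\quad h|_{A_j}\in\mathbb R\,y|_{A_j}. \tag{4.3}$$

The implication from right to left is clear. By A2, the left side means that $h$ equals $\zeta_my$ on each pair $m\in I_j$, for some number $\zeta_m$.

Let $C\subset I_j$ be a circuit. By genericity, its relation extends to an identity $\sum_{m\in C}b_m(y')\varphi_m(y',\cdot)=0$ for $y'\in Y$ near $y$, with smooth nonzero coefficients. Put $\Phi=\sum_{m\in C}b_m(y)\varphi_m$. Differentiating the identity in a direction $z\in Y$ and evaluating at $h$ gives $\Phi(z,h)=0$. By skew-symmetry,

$$0=\Phi(h,\cdot)=\sum_{m\in C}b_m(y)\,\zeta_m\,\varphi_m(y,\cdot)\quad\text{on }Y.$$

The relation of a circuit is unique up to a factor, so $\zeta_m$ is constant on $C$. It is then constant on the component $I_j$, which proves (4.3).

Let $Y_j$ be the restriction of $Y$ to $A_j$. By (4.3), component $j$ has rank $\dim Y_j-1$. If $h\in D$ is annihilated by all $\varphi_m(y,\cdot)$, then $h$ is a relation among the $a_m$, so $h=0$ by A1. The whole matroid thus has rank $\dim D$. Ranks add over components, and hence

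$$\sum_j\dim Y_j=\dim D+k. \tag{4.4}$$

*Step 2: positivity.* By A1, restriction embeds $D$ in $\bigoplus Y_j$. By (4.4), the quotient $X$ has dimension $k$. Denote classes in $X$ by $[\cdot]$, and let $b$ be the common class of the vectors in $\mathcal L$. A vector of $\bigoplus Y_j$ with class $b$ comes from $\mathcal L$ as soon as its two entries in each pair have a nonnegative product.

Let $C_j=\{z\in Y_j\setminus\{0\}:\chi_jz\ge0\}$, and select $z_j\in C_j$ for each $j$. Every linear combination of the $z_j$ has nonnegative products in all pairs. By A1, the classes $[z_j]$ therefore form a basis of $X$.

Write $b=\sum\xi_j[z_j]$. Then $\sum\xi_jz_j$ comes from $\mathcal L$, and A2 gives $\xi_j\neq0$. The $\xi_j$ are continuous on the convex set $\prod C_j$, and they equal one at $z_j=y|_{A_j}$. So they are always positive.

*Step 3: coordinates on $X$.* Put $Z_j=[C_j]$ for $j\ge1$, and let $Z_0$ be the open ray through $-b$. By Step 2, any selection of one vector from each of $Z_0,\dots,Z_k$ satisfies a positive relation, and any $k$ of the selected vectors are independent.

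Each $Z_j$ is a convex cone generated by a compact convex set. The convex hull of any $k$ of these generating sets misses the origin. Separation gives linear forms $\ell_0,\dots,\ell_k$ on $X$ with

$$\ell_j<0\ \text{ on }Z_{j'}\quad\text{for all }j'\neq j.$$

Consider a nontrivial relation $\sum e_j\ell_j=0$, with $J=\{j:e_j>0\}$ nonempty. Suppose that $J\neq\{0,\dots,k\}$. Choose $u_j\in Z_j$ with sum zero, and put

$$u=\sum_{j\in J}u_j=-\sum_{j\notin J}u_j.$$

Then $\ell_j(u)>0$ for $j\in J$ and $\ell_j(u)<0$ for $j\notin J$. This gives $\sum e_j\ell_j(u)>0$, a contradiction.

So the coefficients of every nontrivial relation have one strict sign. Hence $\ell_1,\dots,\ell_k$ is a basis of $X^*$. After positive rescaling we have $\sum_{j=0}^k\ell_j=0$ and $\ell_0(b)=-1$. The numbers $\pi_j=\ell_j(b)$, $j\ge1$, form a positive probability vector.

*Step 4: the transitions.* Let $j\ge1$ and $j'\in\{0,\dots,k\}\setminus\{j\}$. The form $z\mapsto-\ell_{j'}[z]$ is positive on $C_j$. Subtract a small positive multiple of $\sum\chi_jz_i$ and apply Farkas' lemma. This yields numbers $g_{ij'}>0$ with

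$$-\ell_{j'}[z]=\sum_{i\in A_j}g_{ij'}\chi_jz_i,\qquad z\in Y_j.$$

For $i\in A_j$ define

$$\nu_i=\frac{g_{i0}\chi_jz_i}{1-\gamma},\qquad p_{ij'}=\frac{(1-\gamma)g_{ij'}}{\gamma g_{i0}}\ \ (j'\neq0,j),\qquad p_{ij}=1-\sum_{j'\neq0,j}p_{ij'}.$$

For $\gamma$ near one, all $p_{ij}$ are nonnegative. For $z\in Y_j$ and $j'\ne0,j$ we get

$$\ell_{j'}[z]=-\gamma\sum_{i\in A_j}\nu_ip_{ij'},\qquad\ell_j[z]=\sum_{i\in A_j}(1-\gamma p_{ij})\nu_i.$$

Let $U_j$ be the image of $Y_j$ under $z\mapsto\nu$. On $\bigoplus Y_j$, the equation $[z]=b$ now becomes (4.1), and the sign conditions of $\mathcal L$ become $\nu\ge0$. □

## 5 A necessary condition for stability under smoothing

In this section neither A1 nor A2 is assumed.

**Definition 5.1** A multiplier $(\lambda,\tau)\in\Lambda$ fulfills *Condition R* if one of the following holds:

(R1) $K=\{0\}$, and $q$ is nonsingular on $\Omega$.

(R2) There is $\chi\in\{\pm1\}$ with $\chi H|_K\succ0$, $\ \chi q|_\Omega\succ0$, and $\chi\tau_m>0$ for all $m\in I\setminus F$.

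Under A1 and A2, a basic Lagrange vector has $\Omega=\{0\}$ and $F\neq I$. For such a vector, Condition R is Condition $C^*$.

**Lemma 5.1** *Let $\bar x$ be stable under smoothing. Then A1 holds and $\mathcal L$ is connected. Moreover, for each $(\lambda,\tau)\in\Lambda$ there is $\varepsilon>0$ such that the form (3.4) is nonsingular on $T$, with constant index, whenever $(\lambda',\tau',w',H')$ is $\varepsilon$-close to $(\lambda,\tau,w,H)$ and*

$$0<t<\varepsilon^2\lambda'_m(1-\lambda'_m),\qquad m\in I. \tag{5.1}$$

*Proof* For $t>0$, write the biactive constraints as $g_m=r_m-t/s_m=0$ on the open set where these $s_m$ are positive, and put $g_m=r_m$ for $m\notin I$. Perturbations of $g$ are realized by perturbations of $r$. If $l>n$, the image of $g$ is a null set, so arbitrarily small shifts make $P_t$ infeasible. Hence $l\le n$.

Given any $\lambda$, and $(\lambda',w')$ near $(\lambda,w)$, a small affine perturbation achieves

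$$Dr_m(\bar x)=a_m+(1-\lambda'_m)w'_m,\qquad Ds_m(\bar x)=a_m-\lambda'_mw'_m,\qquad m\in I.$$

Under (5.1), adding small constants achieves (3.3) at $\bar x$. Then $\bar x$ is feasible, and the constraint gradients are positive multiples of the $a_m$. By Lemma 3.1(b) they must be independent. This is A1.

If $(\lambda,\tau)\in\Lambda$, a further small quadratic perturbation of $f$ makes $\bar x$ stationary with multiplier $(\lambda',\tau')$ and Hessian $H'$. By Lemma 3.1(a), the form (3.4) is nonsingular on $T$. The parameters range over a connected set, so its index is constant.

Finally, for $(P,t)$ near $(\bar P,0)$ with $t>0$, the unique stationary point has a unique multiplier, which lies near $\Lambda$ by Lemma 3.2. The point and its multiplier are bounded and have a closed graph, so they are continuous in $(P,t)$. The data $\Pi(\bar P,\bar x,\lambda',\tau,t)$ show that the multiplier comes arbitrarily close to each point of $\Lambda$. Since $(P,t)$ ranges over a convex set, $\Lambda$ cannot be the union of two disjoint nonempty compact sets. □

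**Theorem 5.1** *If $\bar x$ is stable under smoothing, then every $(\lambda,\tau)\in\Lambda$ fulfills Condition R.*

*Proof* For $m\in I\setminus F$, call a number $\theta_m\ne0$ *admissible* if $\theta_m\tau_m\ge0$. Given such a number, we can choose $(\lambda'_m,\tau'_m)\to(\lambda_m,\tau_m)$ as $t\to0$ so that $\vartheta'_m=\theta_m\sqrt t$ and (5.1) holds:

- If $\tau_m\neq0$, keep $\tau'_m=\tau_m$. Then $\lambda'_m(1-\lambda'_m)$ has order $t^{1/3}$.
- If $\tau_m=0$, take $\lambda'_m(1-\lambda'_m)\ge t^{1/6}$. Then $\tau'_m=O(t^{1/4})$.

By Lemma 5.1, the forms

$$M=G+t^{-1/2}\sum_{m\in F}\vartheta_m(w'_m)^2,\qquad G=H'+\sum_{m\in I\setminus F}\theta_m(w'_m)^2,$$

are therefore nonsingular on $T$ and have a common index. Here $(w',H')$ is near $(w,H)$, the $\theta_m$ are admissible, and $t$ is below a bound depending only on $\theta$.

*Step 1: $q$ is nonsingular on $\Omega$.* Otherwise Lemma 2.2(a) gives $v\in\ker S$ and $m\in F$ with $w_mv\neq0$. The map $u\mapsto(uv)u$ on row vectors is a local diffeomorphism at $w_m$. For fixed $G$ and small $t$ we can thus solve

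$$\vartheta_m(w'_mv)w'_m=\vartheta_m(w_mv)w_m-\sqrt t\,v^TG$$

with $w'_m$ near $w_m$. Leave the other vectors with index in $F$ unchanged. Then $v^TM$ vanishes on $T$, a contradiction.

If $K=\{0\}$, we have (R1). Assume from now on that $K\ne\{0\}$.

*Step 2: the case $\Omega\neq\{0\}$.* We claim that

$$q(\omega)\,v^TGv\ge0\qquad\text{for all }v\in K,\ \omega\in\Omega\text{ and all choices of }G. \tag{5.2}$$

Suppose that this fails, with $\|v\|=1$. Define $N>0$ by $\sqrt t\,N^2q(\omega)=-v^TGv$. For $m\in F$ put

$$e=-\frac{v^TG}{N},\qquad b_m=\frac{\sqrt t\,N\omega_m}{\vartheta_m},\qquad w'_m=w_m+b_mv^T+\frac{\omega_m}{\|\omega\|^2}\big(e-(ev)v^T\big).$$

Since $N$ has order $t^{-1/4}$, we have $w'_m\to w_m$. Moreover, $w'_mv=b_m$ and $\sum\omega_mb_m=ev$, so that $\sum\omega_mw'_m=e$ on $T$. Hence $v^TM=v^TG+Ne=0$ on $T$. This contradiction proves (5.2).

By Step 1, $q$ takes a nonzero value on $\Omega$. Let $\chi$ be its sign. Letting $\theta\to0$ in (5.2) and varying $H'$ gives $\chi H|_K\succ0$. Choosing $w'_mv\ne0$ and letting $|\theta_m|\to\infty$ shows that every admissible $\theta_m$ has sign $\chi$, which means $\chi\tau_m>0$. Finally, (5.2) gives $\chi q\ge0$ on $\Omega$, and Step 1 makes this form definite. So (R2) holds.

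*Step 3: the case $\Omega=\{0\}$.* Now the forms $w_m|_T$, $m\in F$, are independent. Since MPCC-LICQ fails, the forms $w_m|_K$, $m\in I\setminus F$, are dependent. Keep $w'_m=w_m$ for $m\in F$ and let $t\to0$. By (2.1), all nonsingular forms $G|_K$ have the same index.

Lemma 2.1 applies to each choice of admissible signs. It shows that these signs agree, and that $H|_K$ is definite with the same sign. In particular, no $\theta_m$ can be admissible with both signs, so no $\tau_m$ with $m\in I\setminus F$ vanishes. Again (R2) holds. □

## 6 Main results

We first localize the stationary points and show that they are nondegenerate.

**Lemma 6.1** *Assume A1, and let Condition R hold on $\Lambda$. Then there are a ball $V$ around $\bar x$ and $C>0$ such that*

$$\|x-\bar x\|\le C\big(\|P-\bar P\|^V+t^{1/3}\big) \tag{6.1}$$

*for all $P$, all $t\ge0$ and all $x\in\Sigma(P,t)\cap V$. If $\|P-\bar P\|^V$ and $t>0$ are small, all these points are nondegenerate.*

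*Proof* We suppress sequence indices and pass to subsequences as needed.

Suppose that (6.1) fails for all $V$ and $C$. Then there is a sequence of stationary points with $0<d=\|x-\bar x\|\to0$ for which $t^{1/3}$, and the values and derivatives of $P-\bar P$ at $x$, are $o(d)$. Let $(x-\bar x)/d\to v$ and $(\lambda',\tau')\to(\lambda,\tau)\in\Lambda$.

From $0\le\lambda'_mr_m(x)=(1-\lambda'_m)s_m(x)\le\sqrt t$ we get

$$\lambda_mD\bar r_m(\bar x)v=(1-\lambda_m)D\bar s_m(\bar x)v=0,\qquad m\in L.$$

So $v\in K$, and (R2) must hold.

If $m\in I$ and $D\bar r_m(\bar x)v\neq0$, then $r_m(x)$ has order $d$, and $\lambda'_m\le t/r_m(x)^2=o(d)$. The same argument applies to $s_m$ and $1-\lambda'_m$. Since $D\bar f(\bar x)v=0$, it follows that $D_x\mathbf L_{\bar P}(\bar x,y')v=o(d)$. Taylor's formula now gives

$$0=D_x\mathbf L_P(x,y')v=d\,v^THv+o(d),$$

contrary to (R2). This proves (6.1).

Next, suppose that degenerate points occur along a sequence $P\to\bar P$, $t\downarrow0$. They converge to $\bar x$ by (6.1). By Lemma 3.2 we may assume $(\lambda',\tau')\to(\lambda,\tau)\in\Lambda$ and $T'\to T$. By (3.4), there are unit vectors $v'\in T'$, converging to some $v$, with

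$$(v')^TH'+\sum_{m\in I}\omega'_mw'_m=0\ \text{ on }T',\qquad\omega'_m=t^{-1/2}\vartheta'_m\,w'_mv'. \tag{6.2}$$

Multiplying by $\sqrt t$ and taking the limit gives $v\in\ker S$. By Lemma 2.2(a), $v\in K$. So (R2) holds, and by symmetry we may take $\chi=1$. For $m\in I\setminus F$ we then have $0<\vartheta'_m\to0$. Evaluating (6.2) at $v'$ gives

$$\sqrt t\sum_{m\in F}\frac{(\omega'_m)^2}{\vartheta'_m}=-(v')^TH'v'-\sqrt t\sum_{m\in I\setminus F}\frac{(\omega'_m)^2}{\vartheta'_m}. \tag{6.3}$$

Since $v^THv>0$, the norm $N$ of $(\omega'_m)_{m\in F}$ tends to infinity. For $m\in I\setminus F$, (6.3) also gives $(\omega'_m)^2=O(\vartheta'_mN^2)=o(N^2)$. Dividing (6.2) by $N$, we obtain in the limit a unit vector $\omega\in\Omega$. By (6.3) it satisfies $q(\omega)\le0$, contrary to (R2). □

**Theorem 6.1** *Let $\bar x$ be a C-stationary point at which MPCC-LICQ fails. The following are equivalent:*

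(i) *$\bar x$ is stable under smoothing.*

(ii) *C-MFCQ holds, $\mathcal L$ is connected, and every $(\lambda,\tau)\in\Lambda$ fulfills Condition R.*

*In this case $\bar x$ is strongly stable. For $P$ near $\bar P$ and small $t>0$, the stationary point $x(P,t)$ is nondegenerate and depends continuously on $(P,t)$.*

*Proof* Lemma 5.1 and Theorem 5.1 give (i) ⇒ (ii). Assume (ii), and take $V$ from Lemma 6.1.

*Step 1: a covering.* Let $\mathcal B$ be the set of pairs $(P,t)$ with $\|P-\bar P\|^V<\varepsilon$ and $0<t<\varepsilon$, where data are identified with their restrictions to $V$. For small $\varepsilon$, each set $\Sigma(P,t)\cap V$ is compact and consists of nondegenerate interior points of $V$.

By compactness and the implicit function theorem, these sets form a finite covering of $\mathcal B$, possibly empty. As $\mathcal B$ is convex, the covering is trivial. So there are continuous maps $x_1,\dots,x_\mu$ on $\mathcal B$, with pairwise distinct values, which list all stationary points in $V$.

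*Step 2: there is exactly one sheet.* For small $\delta>0$, let $\mathcal D$ be the set of all $(P,x,\lambda',\tau',t)$ with

$$\|P-\bar P\|^V<\delta,\quad\|x-\bar x\|<\delta,\quad\operatorname{dist}((\lambda',\tau'),\Lambda)<\delta,\quad0<t<\delta^2\min_{m\in I}\lambda'_m(1-\lambda'_m).$$

The possible $(\lambda',\tau')$ form a union of convex sets, one for each point of $\Lambda$, and the sets belonging to nearby points intersect. Since $\Lambda$ is connected, $\mathcal D$ is connected. It is also nonempty.

For a point of $\mathcal D$, the pair $(\Pi(P,x,\lambda',\tau',t),t)$ lies in $\mathcal B$ and has $x$ as a stationary point. So $x$ belongs to one of the sheets, and $\mu\ge1$. The number of this sheet is locally constant on $\mathcal D$, hence constant.

Now take $(P,t)\in\mathcal B$ sufficiently close to $(\bar P,0)$. By Lemma 3.2, (3.3) and (6.1), each $x_i(P,t)$ together with its multiplier defines a point of $\mathcal D$, at which $\Pi$ returns $P$. Hence $\mu=1$. Together with (6.1), this proves (i).

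*Step 3: strong stability.* Let $P$ be near $\bar P$. The multipliers of $x(P,t)$ are bounded, so any accumulation point of $x(P,t)$ as $t\to0$ lies in $\Sigma(P,0)\cap V$. By (6.1), only uniqueness remains to be shown.

Let $x\in\Sigma(P,0)\cap V$ have the multiplier $(\lambda,\tau)$. We can choose $\lambda'\to\lambda$ as $t\to0$ so that the numbers $R_m$ in (3.3) tend to $r_m(x)+s_m(x)$. If this sum is positive, solve for equality. If it is zero, let $\lambda'_m$ converge slowly enough. Then $\Pi(P,x,\lambda',\tau,t)\to P$.

If there were two such points $x$, we could apply both corrections at once, using fixed cut-off functions with disjoint supports. This would give two stationary points for a pair in $\mathcal B$, contrary to Step 2. □

Requiring stability for all scalings determines the shape of $\mathcal L$.

**Theorem 6.2** *Let $\bar x$ be a C-stationary point at which MPCC-LICQ fails, and assume A2. The following are equivalent:*

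(i) *$\bar x$ is stable under smoothing for every scaling.*

(ii) *C-MFCQ holds, $\bar x$ is strongly stable, and $\mathcal L$ is a game polytope.*

(iii) *C-MFCQ holds, every basic Lagrange vector fulfills Condition $C^*$, and $\mathcal L$ is a game polytope.*

*Proof* (i) ⇒ (ii). By Theorem 6.1, A1 holds, $\bar x$ is strongly stable, and $\mathcal L$ is connected, hence convex. Moreover, $q^\kappa$ is nonsingular on $\Omega$ for all $\kappa$ and all $y$. Apply Lemma 2.2(b) and Theorem 4.1.

(ii) ⇒ (iii). This is Theorem 3.1(a).

(iii) ⇒ (i). We verify Condition R at $y\in\mathcal L$ for an arbitrary scaling. If $K=\{0\}$, then (R1) follows from Lemmas 4.1 and 2.2(b).

Let $K\neq\{0\}$. Write $y$ as a convex combination, with positive weights, of vertices $y^1,\dots,y^p$ of $\mathcal L$. A biactive multiplier which vanishes at $y$ vanishes at each $y^i$. Hence $F(y^i)\subset F$ and $K(y^i)\supset K$. By Condition $C^*$, the pairs in the nonempty set $I\setminus F(y^i)$ have a common sign $\chi^i$, and $\chi^iH(y^i)|_K\succ0$.

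By Lemma 4.1, every state with $\dim\Delta_j\ge1$ has the sign $\chi^i$, for each $i$. If there is no such state, $\mathcal L$ is a point. In both cases $\chi^i=\chi$ does not depend on $i$.

Since $H$ is affine in $y$, we get $\chi H|_K\succ0$. The pairs in $I\setminus F$ have the sign $\chi$. So do the pairs supporting $\Omega$, by Lemma 4.1. Thus (R2) holds. □

The game also governs sensitivity. Write a strategy as $(\eta^+,\eta^-)$ according to the owners of the states, and let $y(\eta^+,\eta^-)$ be its Lagrange vector. Define the payoff

$$J_{P,t}(\eta^+,\eta^-)=\mathbf L_P(\bar x,y)+2\sqrt t\sum_{m\in I}\operatorname{sgn}\tau_m\sqrt{\rho_m\sigma_m},\qquad y=y(\eta^+,\eta^-).$$

Up to a constant, this has the form $\sum_j\xi_j(\eta)\,u_j(\eta_j)$. It is thus a discounted total reward, with a stage reward $u_j$ in state $j$.

**Theorem 6.3** *Under the assumptions and the equivalent conditions of Theorem 6.2, let $t\ge0$ and $e=\|P-\bar P\|^V+\sqrt t\to0$. Then*

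$$f(x(P,t))=\max_{\eta^+}\min_{\eta^-}J_{P,t}+o(e)=\min_{\eta^-}\max_{\eta^+}J_{P,t}+o(e).$$

*Proof* Put $x=x(P,t)$. By (6.1), $\|x-\bar x\|=O(e^{2/3})$. Hence $\mathbf L_P(x,y)=\mathbf L_P(\bar x,y)+o(e)$, uniformly in $y\in\mathcal L$. Since $r_m(x)s_m(x)=t$ for $m\in I$, this reads

$$f(x)=J_{P,t}+\sum_{m\in I}\operatorname{sgn}\tau_m\,g_m(y)+o(e),\qquad g_m(y)=\Big(\sqrt{|\rho_m|r_m(x)}-\sqrt{|\sigma_m|s_m(x)}\Big)^2. \tag{6.4}$$

The Lagrange vector $y'$ of $x$ satisfies the linear system defining the polytope $\mathcal L$ up to $O(e^{2/3})$. By Hoffman's error bound, there is $\hat y=y(\hat\eta)\in\mathcal L$ with $\hat y-y'=O(e^{2/3})$. We have $|\rho'_m|r_m(x)=|\sigma'_m|s_m(x)$, and $r_m(x),s_m(x)=O(e^{2/3})$. Therefore

$$g_m(\hat y)\le\big|\,|\hat\rho_m|r_m(x)-|\hat\sigma_m|s_m(x)\big|=o(e).$$

If $\eta_j=\hat\eta_j$, then $y(\eta)$ is a bounded positive multiple of $\hat y$ on $A_j$. So $g_m(y(\eta))=o(e)$ for $m\in I_j$. Now (6.4) gives

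$$J_{P,t}(\eta^+,\hat\eta^-)-o(e)\le f(x)\le J_{P,t}(\hat\eta^+,\eta^-)+o(e),$$

uniformly in $\eta^+$ and $\eta^-$. Both formulas follow. □

At a local minimizer, strong stability is exactly what is needed for one suitable scaling to exist.

**Theorem 6.4** *Let $\bar x$ be a local minimizer at which MPCC-LICQ fails, and assume A1 and A2. Then $\bar x$ is strongly stable if and only if it is stable under smoothing for some scaling. One can take $\kappa_m=\kappa_0$ on the biactive pairs with $\tau_m>0$, and $\kappa_m=1$ on the others, for any sufficiently small $\kappa_0>0$.*

*Proof* One direction is part of Theorem 6.1. Let $\bar x$ be strongly stable. By Theorem 3.1(a), $\mathcal L$ is a polytope, the signs of the biactive pairs are constant on it, and its vertices fulfill Condition $C^*$.

*Step 1: at every vertex, $\tau_m>0$ for $m\in F$ and $H|_K\succeq0$.* C-MFCQ persists under perturbations and makes local minimizers C-stationary [6, Sect. 3]. Hence $\bar x$ is a strict local minimizer.

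Fix a vertex, and add $\varepsilon>0$ to each biactive constraint whose multiplier vanishes there. By A2, the point $\bar x$ remains feasible and C-stationary, and it now satisfies MPCC-LICQ. The minimizers of the perturbed problem over a small fixed ball have value at most $\bar f(\bar x)$, so they converge to $\bar x$ as $\varepsilon\to0$. They are then C-stationary, and strong stability forces them to equal $\bar x$. The claim follows from the first and second order necessary conditions under MPCC-LICQ [16].

If $K\ne\{0\}$ at some vertex, Step 1 and Condition $C^*$ show that all biactive pairs are positive. Then $\Omega$ always splits, and Theorems 4.1 and 6.2 finish the proof. So assume that $K=\{0\}$ at every vertex.

*Step 2: at every $y\in\mathcal L$, the form $S^+=\sum_{m\in I:\,\tau_m>0}\vartheta_mw_m^2$ is positive definite on $T$.* Let $F^-$ be the set of negative pairs in $F=F(y)$. For $J\subset F^-$, let $\mathcal L_J$ consist of the vectors of $\mathcal L$ which have the same $\lambda_m$ as $y$ for all $m\in J$.

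This polytope is given by $n$ linear equations and sign conditions, where a pair $m\in J$ contributes the single column $a_m$. By A2, the coefficient of that column never vanishes. We claim that every vertex of $\mathcal L_J$ is nondegenerate in the sense of linear programming, and has a zero in each negative pair outside $J$.

For $J=\emptyset$ this follows from $K=\{0\}$ and Step 1. Assume it for $J$, and let $m\in F^-\setminus J$. The hyperplane $\varphi_m(y,\cdot)=0$ contains no vertex of $\mathcal L_J$. So each vertex of $\mathcal L_{J\cup\{m\}}$ lies in the relative interior of an edge of $\mathcal L_J$. Along an edge leaving a nondegenerate vertex, exactly one zero action becomes nonzero, and here it must belong to pair $m$. Merging the two columns of this pair leaves $n$ basic columns. This proves the claim for $J\cup\{m\}$.

Let $v\in T$ satisfy $S^+(v)=0$. Then $v$ is annihilated by $a_m$ for $m\in F^-\cup(L\setminus I)$, and by the gradient of every other action with $y_i\neq0$. Choose a vertex of $\mathcal L_{F^-}$ whose nonzero actions are among those of $y$. Its $n$ independent basic columns annihilate $v$. So $v=0$.

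*Step 3.* By Step 2, $K=\{0\}$ on all of $\mathcal L$. By compactness, $S^+$ is positive definite on $T$ uniformly in $y$. For small $\kappa_0$, the scaled form

$$\kappa_0^{-1}S^++\sum_{m\in I:\,\tau_m<0}\vartheta_mw_m^2$$

is therefore positive definite on $T$ for all $y$. Lemma 2.2(a) gives (R1), and Theorem 6.1 applies. □

In the following examples $\bar x=0$.

**Example 6.1** Consider

$$\min\ 2x_2-x_3\quad\text{s.t.}\quad\min\{x_2-x_1,\,x_2+x_1\}=0,\quad\min\{x_3-x_1,\,x_3+x_1\}=0.$$

On the feasible set the objective equals $|x_1|$. The multipliers are given by $\tau=(2,-1)$, $1-2\lambda_1=z/2$ and $1-2\lambda_2=z$, with $z\in[-1,1]$. On the line $T$, the scaled form $S$ is a positive multiple of

$$2\kappa_1^{-1}(1-z^2/4)^{3/2}-\kappa_2^{-1}(1-z^2)^{3/2}.$$

By Theorem 6.1, the origin is stable under smoothing exactly when $\kappa_1<2\kappa_2$. In particular, it is strongly stable. For $\kappa_1>2\kappa_2$, the smoothed objective $2\sqrt{x_1^2+\kappa_1^2t}-\sqrt{x_1^2+\kappa_2^2t}$ has a local maximizer at $x_1=0$ between two minimizers, for every $t>0$.

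**Example 6.2** Take any discounted turn-based game with $k$ states, owners $\chi_j$, a positive initial distribution $\pi$, and two transition rows $p_j,p'_j$ in each state. Minimize $\pi^Tx$ over $(x,u,z)\in\mathbb R^{3k}$ subject to

$$\begin{aligned}
&\min\{z_j-u_j,\ z_j+u_j\}=0,\\
&\min\{\chi_j(x_j-\gamma p_jx)-z_j-2u_j,\ \ \chi_j(x_j-\gamma p'_jx)-z_j+2u_j\}=0,\qquad j=1,\dots,k.
\end{aligned}$$

Let $\lambda_{j1},\lambda_{j2}$ belong to the two pairs of state $j$. The equations for $x$ and $z$ in (3.1) give A1. They also show that both pairs have $\tau=\chi_j\xi_j\neq0$, where $\xi$ counts discounted visits under the mixed actions $\lambda_{j2}$. The equations for $u$ read $\lambda_{j1}+2\lambda_{j2}=3/2$.

Regard the actions of the first pair as loops, and use the discount factor $2\gamma/(1+\gamma)$. This exhibits $\mathcal L$ as a game polytope. Each vertex has $3k$ nonzero multipliers, so $K=\{0\}$. By Theorem 6.2, the origin is stable under smoothing for every scaling. Thus games with two players occur also when $n>l$.

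**Example 6.3** Let $l=4$, read indices modulo 4, and put $\varepsilon=1/100$. For $u\in\mathbb R^4$ with $u_1+u_3=u_2+u_4=c$, define

$$(\rho_m,\sigma_m)=(-1)^m\big(u_m,\ u_{m+1}+\varepsilon(2c-u_m)\big).$$

For $c=1$ these vectors form a plane in $\mathbb R^8$. Choose linear data on $\mathbb R^6$ for which this plane is the solution set of $D_x\mathbf L_{\bar P}(0,y)=0$. The relations among the constraint gradients then correspond to $c=0$.

Let $c\ge0$ and $\rho_m\sigma_m\ge0$ for all $m$. Then $u_m<0$ implies $u_{m+1}<0$, and iterating contradicts $c\ge0$. So $u\ge0$. It follows that A1 and A2 hold and that $\mathcal L$ is a square.

A vertex of this square has exactly two zeros, one among $\rho_1,\rho_3$ and one among $\rho_2,\rho_4$. In a relation, $\alpha_1=-\alpha_3$ and $\alpha_2=-\alpha_4$ can be prescribed freely. By Theorem 3.1(b), the origin is strongly stable.

Let $\kappa$ be any scaling. By cyclic symmetry and homogeneity, assume $\kappa_1=\max_m\kappa_m=1$. Along the edge $u=(1,z,0,1-z)$, $0<z<1$, the space $\Omega$ is a line, and (4.2) gives

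$$2q^\kappa=-\frac1{(z+\varepsilon)^{3/2}}+\frac{4\kappa_2\sqrt\varepsilon}{[z(2-z)]^{3/2}}+\frac{\kappa_4(1+2\varepsilon)^2}{[(1-z)(1+\varepsilon+\varepsilon z)]^{3/2}}.$$

This tends to $+\infty$ as $z\to0$. At $z=\varepsilon$ it is less than $-353+143+2<0$. So $q^\kappa$ vanishes somewhere on the edge, and Condition R fails there. By Theorem 6.1, the origin is not stable under smoothing for any scaling.

## 7 Final remarks

Suppose that MPCC-LICQ fails and that A1 and A2 hold. Stability under smoothing for all scalings implies stability for some scaling, which implies strong stability. Examples 6.1 and 6.3 show that neither implication can be reversed, although the second one can at local minimizers. Strong stability makes $\mathcal L$ convex [6], and stability for all scalings makes it the occupation polytope of a game. For a strongly stable point, Theorem 4.1 reduces the difference between these two properties to a rank test at one generic Lagrange vector.

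Assumption A2 cannot be dropped from Theorem 6.2. If $n=l$ and A1 holds, then $T=\{0\}$ and $\Lambda$ is a graph over a cube. Theorem 6.1 then gives stability under smoothing for every objective and every scaling. For $\bar f=0$, however, $\mathcal L=\{0\}$ is not a game polytope.

We have not treated points satisfying MPCC-LICQ, additional inequality constraints, or the relaxation $r_ms_m\le t$. We also leave open which strongly stable points other than local minimizers admit a stabilizing scaling.
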